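\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\let\div\relax
\DeclareMathOperator{\div}{div}
\renewcommand{\d}{\mathsf{d}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dissip}{\mathsf{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title[A short proof of the Coulomb PL inequality]{A short proof of the metric PL inequality for Coulomb discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

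\begin{document}

\begin{abstract}
Chodron de Courcel and Rosenzweig proved that the Coulomb discrepancy on the torus $\T^\d$ satisfies a metric Polyak--\L{}ojasiewicz (PL) inequality at every source of finite energy, provided the target is nearly uniform. We give a short, self-contained proof of their theorem. It needs no smoothness or positivity of extremizers, and it uses no solution of the gradient flow.

The proof also improves the constant. For the uniform target it gives $\frac{2(\d+2)}{3\d}$ in place of $\frac2\d$, and this value is optimal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and variational structure}

Let $\T^\d=\mathbb R^\d/\mathbb Z^\d$, and let $\g$ be the mean-zero solution of $-\Delta\g=\delta_0-1$. Fix a target $\mu\in\P(\T^\d)\cap L^\infty(\T^\d)$. The Coulomb energy, or squared Maximum Mean Discrepancy, of a source $\rho\in\P(\T^\d)$ is
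\begin{equation}\label{eq:F}
F_\mu(\rho):=\frac12\|\rho-\mu\|_{\dot H^{-1}}^2
=\frac12\sum_{k\ne0}\frac{|\widehat\rho(k)-\widehat\mu(k)|^2}{4\pi^2|k|^2}\in[0,\infty].
\end{equation}
In terms of the potential $h=\g\ast(\rho-\mu)$, it equals $\frac12\int|\nabla h|^2\,dx$. Its Wasserstein gradient flow is $\partial_t\rho=\div(\rho\nabla h)$, along which the energy decreases at the rate
\[
\dissip(\rho\mid\mu):=\int_{\T^\d}|\nabla h|^2\,d\rho.
\]
This integral may be ambiguous when $\rho$ is singular. Its square root is then replaced by the descending slope \cite[Definition~1.2.4]{AGS08},
\[
|\partial F_\mu|(\rho):=\limsup_{\eta\to\rho\text{ in }W_2}
\frac{\bigl(F_\mu(\rho)-F_\mu(\eta)\bigr)_+}{W_2(\rho,\eta)}.
\]
A PL inequality bounds $\dissip$ or $|\partial F_\mu|^2$ below by a multiple of $F_\mu$. The difficulty is vacuum: the field on $\{\rho=0\}$ contributes to the energy but not to the dissipation.

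\subsection{Literature review}

Boufad\`ene and Vialard \cite{BV25} obtained exponential convergence of the flow when the source and target are both bounded below. Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCFR26} allowed vacuum in the source by showing that the flow fills it in. For more recent work on other kernels and on particle approximations, see \cite{LR26,LG26}.

The static inequality for arbitrary finite-energy sources is due to Chodron de Courcel and Rosenzweig \cite[Theorem~1.3]{CdCR26}. With $m$ and $M$ the essential infimum and supremum of $\mu$, it reads
\begin{equation}\label{eq:original}
|\partial F_\mu|^2(\rho)\ge2\Bigl(m-\frac{\d-1}{\d}M\Bigr)F_\mu(\rho).
\end{equation}
This is the central coercivity theorem of their paper, and it is the theorem reproved here. We do not revisit their other theorems, such as those on the Cauchy problem and on the whole space.

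Their proof of \eqref{eq:original}, the only one we know of, has two parts. The first treats bounded sources through a cubic inequality for the potential. A two-sided barrier produces a positive extremizer, a Schauder bootstrap makes it smooth, and a pointwise Euler equation gives a contradiction at its minimum. Heat regularization then extends the inequality to bounded densities. The second part reaches singular sources by starting the gradient flow from them. It rests on their Cauchy theory: global smooth solutions, ultracontractivity, compactness of the fields, uniqueness of bounded solutions, and the energy inequality down to time zero.

\subsection{Our contributions}

Set
\[
\beta:=\frac23\cdot\frac{\d-1}{\d}.
\]
Since $\beta\le\frac{\d-1}{\d}$, the following theorem contains \eqref{eq:original}.

\begin{thm}[Metric PL inequality]\label{thm:main}
Let $\d\ge1$ and $\mu\in\P(\T^\d)\cap L^\infty(\T^\d)$. Put $m:=\operatorname{ess\,inf}\mu$, $M:=\operatorname{ess\,sup}\mu$, and $\kappa:=m-\beta M$. For all $\rho\in\P(\T^\d)$ with $F_\mu(\rho)<\infty$,
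\begin{equation}\label{eq:main}
|\partial F_\mu|^2(\rho)\ge2\kappa F_\mu(\rho).
\end{equation}
\end{thm}

For $\d=1$ we have $\kappa=m$. For $\d\ge2$, $\kappa$ is positive when $M/m<\frac{3\d}{2(\d-1)}$, so the range $M/m\le\frac32$ is covered in every dimension. We also recover \cite[Corollary~1.4]{CdCR26} with the new constant.

\begin{cor}[Integral PL inequality]\label{cor:integral}
In the setting of Theorem~\ref{thm:main}, suppose that $\g\ast(\rho-\mu)$ has a $C^1$ representative, as it does when $\rho\in L^p$ with $p>\d$. Then
\[
\dissip(\rho\mid\mu)\ge|\partial F_\mu|^2(\rho)\ge2\kappa F_\mu(\rho).
\]
\end{cor}

The best constant for the uniform target is asked for in \cite[Section~7]{CdCR26}.

\begin{prop}[Sharpness]\label{prop:sharp}
For $\mu\equiv1$ and every $\d\ge1$, the constant $2\kappa=\frac{2(\d+2)}{3\d}$ is the largest possible in both the metric and the integral PL inequality.
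\end{prop}

The proof of Theorem~\ref{thm:main} keeps the two-part outline of \cite{CdCR26} and simplifies each part.

\begin{enumerate}
\item \textbf{Bounded sources.} We let the extremizer vanish. Its first variation $w$ can be positive only in the vacuum, where the Laplacian of the potential is known exactly. Testing the equation for $w$ against $w_+$ then finishes the proof. The barrier, the bootstrap, and the heat regularization are no longer needed.

The reduction to a cubic inequality, the use of a penalized extremizer, the formula for its first variation, and the Hessian trace bound all come from \cite{CdCR26}, and are rederived below. Controlling a first variation on the support of an extremal measure, and using subharmonicity off the support, is an idea from the study of Riesz transforms; see Eiderman, Nazarov, and Volberg \cite{ENV14}.

\item \textbf{Finite-energy sources.} We replace the gradient flow by a minimization over the compact space $\P(\T^\d)$. Minimizing a truncated energy plus a multiple of the distance is the standard route from slope bounds to error bounds; see Ioffe \cite{Iof00} and \cite[Lemma~2.5]{DIL15}. We add the penalty $\ep\log\|\eta\|_{L^\infty}$. It forces the minimizer to be bounded, and it grows at rate at most $\ep M$ in the descent direction.
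\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:bounded} treats bounded sources. Section~\ref{sec:metric} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:integral}. Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp}, and Section~\ref{sec:open} states what remains open.

No result of \cite{CdCR26} is used in these proofs. We rely on two textbook facts. First, for $\d<p<\infty$, the map $f\mapsto\g\ast f$ is bounded from $L^p(\T^\d)$ to $W^{2,p}(\T^\d)$, and $W^{2,p}(\T^\d)$ embeds compactly in $C^1(\T^\d)$ \cite[Chapters~7 and~9]{GT01}. Second, $W_2$ metrizes narrow convergence on $\P(\T^\d)$ and makes this space compact \cite[Section~7.1]{AGS08}. Unmarked integrals are over $\T^\d$ with respect to Lebesgue measure, and $\varphi_\delta\ge0$ is a standard mollifier.

\section{PL coercivity for bounded sources}\label{sec:bounded}

Fix $p:=\d+3$, so that $p>\d$ and $p\ge4$.

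\begin{prop}[Cubic inequality]\label{prop:cubic}
If $M>0$ and $h\in W^{2,p}(\T^\d)$ satisfies $\Delta h\le M$ almost everywhere, then
\begin{equation}\label{eq:cubic}
\int\Delta h\,|\nabla h|^2\le\beta M\int|\nabla h|^2.
\end{equation}
\end{prop}

\begin{proof}
Dividing $h$ by $M$, we may assume $M=1$. Then $\rho:=1-\Delta h$ is a probability density in $L^p$, and $h=\g\ast(\rho-1)$ up to a constant. Put
\[
J(h):=\int(\Delta h-\beta)|\nabla h|^2.
\]
We must show $J(h)\le0$. It suffices to prove, for each $\ep>0$, that
\begin{equation}\label{eq:sup}
\sup\Bigl\{J(h)-\ep\|\rho\|_{L^p}^3:\ \rho\in\P(\T^\d)\cap L^p,\ h=\g\ast(\rho-1)\Bigr\}\le0.
\end{equation}

\step{Step 1: a maximizer.}
Since $\Delta h\le1$ and $\beta\ge0$, we have $J(h)\le\|\nabla h\|_{L^2}^2\le\|\rho\|_{L^2}^2\le\|\rho\|_{L^p}^2$. A maximizing sequence $(\rho_n)$ is therefore bounded in $L^p$. Along a subsequence, $\rho_n$ converges weakly in $L^p$ to a probability density, and the potentials converge in $C^1$. Thus $J$ passes to the limit. The norm is weakly lower semicontinuous, so the limit is a maximizer. From now on, $\rho$ denotes this maximizer and $h$ its potential.

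\step{Step 2: the first variation.}
Let $A:=|D^2h|^2-(\Delta h)^2+\beta\Delta h\in L^2$. For $v\in W^{2,p}$,
\[
\frac{d}{dt}\Big|_{t=0}J(h+tv)
=\int\Bigl(\Delta v\,|\nabla h|^2+2(\Delta h-\beta)\nabla h\cdot\nabla v\Bigr)
=2\int Av.
\]
For smooth functions, the last equality follows by integrating by parts and using $\Delta|\nabla h|^2=2|D^2h|^2+2\nabla h\cdot\nabla\Delta h$. It extends by density, as both sides are continuous in $(h,v)\in W^{2,p}\times W^{2,p}$. The choice $v=1$ shows that $\int A=0$. Hence there is $w\in H^2$, unique up to a constant, with $\Delta w=2A$, and
\begin{equation}\label{eq:variation}
\frac{d}{dt}\Big|_{t=0}J(h+tv)=\int w\,\Delta v.
\end{equation}

If $\zeta$ is bounded and $\int\zeta\rho=0$, then $(1+t\zeta)\rho$ is admissible in \eqref{eq:sup} for small $|t|$. This variation corresponds to $\Delta v=-\zeta\rho$, so maximality gives
\[
\int\bigl(w+3\ep\|\rho\|_{L^p}^{3-p}\rho^{p-1}\bigr)\zeta\rho=0.
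\]
The expression in parentheses is thus almost everywhere constant on $\{\rho>0\}$. We fix the additive constant in $w$ so that
\begin{equation}\label{eq:euler}
w=-3\ep\|\rho\|_{L^p}^{3-p}\rho^{p-1}\qquad\text{a.e. on }\{\rho>0\}.
\end{equation}

\step{Step 3: testing with $w_+$ and with $h$.}
By \eqref{eq:euler}, almost everywhere on $\{w>0\}$ we have $\rho=0$, that is, $\Delta h=1$. There, the inequality $|D^2h|^2\ge(\Delta h)^2/\d$ gives
\[
\Delta w=2A\ge2\Bigl(\frac1\d-1+\beta\Bigr)=-\beta.
\]
Integrating by parts against $w_+\in H^1$, we find
\[
\|\nabla w_+\|_{L^2}^2=-\int w_+\Delta w\le\beta\int w_+,
\qquad
\int w_+=\int w_+\Delta h\le\|\nabla w_+\|_{L^2}\|\nabla h\|_{L^2}.
\]
Together these give $\int w_+\le\beta\|\nabla h\|_{L^2}^2$. Now take $v=h$ in \eqref{eq:variation} and use \eqref{eq:euler}:
\[
3J(h)+\beta\|\nabla h\|_{L^2}^2
=\int w\,\Delta h
=\int w-\int w\rho
\le\beta\|\nabla h\|_{L^2}^2+3\ep\|\rho\|_{L^p}^3.
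\]
So $J(h)\le\ep\|\rho\|_{L^p}^3$ at the maximizer, which is \eqref{eq:sup}.
\end{proof}

Now let $\rho$ be any bounded probability density and $h=\g\ast(\rho-\mu)$. Then $\Delta h=\mu-\rho\le M$, and Proposition~\ref{prop:cubic} yields
\begin{equation}\label{eq:bounded}
\dissip(\rho\mid\mu)=\int(\mu-\Delta h)|\nabla h|^2\ge(m-\beta M)\int|\nabla h|^2=2\kappa F_\mu(\rho).
\end{equation}

\section{PL coercivity for finite-energy sources}\label{sec:metric}

Write $F=F_\mu$. We use three consequences of the series \eqref{eq:F}. By Fatou's lemma, $F$ is lower semicontinuous on $\P(\T^\d)$. If $F(\rho)<\infty$, then $\rho-1\in\dot H^{-1}$, so $F(\rho\ast\varphi_\delta)\to F(\rho)$ as $\delta\downarrow0$ by dominated convergence. Finally, if $\rho$ and $\eta$ have finite energy and $h=\g\ast(\rho-\mu)$ is continuous, expanding the square gives
\begin{equation}\label{eq:square}
F(\eta)=F(\rho)+\int h\,d(\eta-\rho)+\frac12\|\eta-\rho\|_{\dot H^{-1}}^2.
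\end{equation}
The cross term is identified by applying Parseval's formula to $h\ast\varphi_\delta$ and letting $\delta\downarrow0$.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\kappa>0$ and $F(\rho)>0$. Fix $b\in(0,F(\rho))$ and put $a:=\sqrt{2\kappa b}$. We will find $\eta^b\in\P(\T^\d)$ with
\begin{equation}\label{eq:sublevel}
F(\eta^b)\le b,\qquad a\,W_2(\rho,\eta^b)\le F(\rho)-b.
\end{equation}
This suffices. Indeed, \eqref{eq:sublevel} shows that $\eta^b\ne\rho$, that $\eta^b\to\rho$ as $b\uparrow F(\rho)$, and that
\[
\frac{F(\rho)-F(\eta^b)}{W_2(\rho,\eta^b)}\ge\sqrt{2\kappa b}\longrightarrow\sqrt{2\kappa F(\rho)}.
\]

For $\ep>0$, define
\[
G_\ep(\eta):=\max\{F(\eta),b\}+a\,W_2(\rho,\eta)+\ep\log\|\eta\|_{L^\infty}.
\]
The last term is nonnegative, and is $+\infty$ unless $\eta$ has a bounded density. Each term is lower semicontinuous on the compact space $\P(\T^\d)$, and $G_\ep(\mu)<\infty$. So $G_\ep$ has a minimizer $\eta_\ep$, which is a bounded density.

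\step{Step 1: the energy of the minimizer.}
We claim that
\begin{equation}\label{eq:claim}
F(\eta_\ep)\le b+\ep M/\kappa.
\end{equation}
Write $\nu:=\eta_\ep$. We may suppose $F(\nu)>b$. Let $h:=\g\ast(\nu-\mu)\in C^1$, and consider the smooth, time-independent vector field $\xi:=-\nabla h\ast\varphi_\delta$. It satisfies
\[
\div\xi=(\nu-\mu)\ast\varphi_\delta\ge-M.
\]
Let $X_t$ be its flow, and set $\nu_t:=(X_t)_\#\nu$ for $t\ge0$. Since $\det DX_t\ge e^{-Mt}$ and $X_t(x)=x+t\xi(x)+O(t^2)$ uniformly in $x$,
\[
\log\|\nu_t\|_{L^\infty}\le\log\|\nu\|_{L^\infty}+Mt,
\qquad
W_2(\nu,\nu_t)\le t\|\xi\|_{L^2(\nu)}+o(t).
\]
Moreover, $\nu_t-\nu=-\div\int_0^t\nu_s\xi\,ds$ has $\dot H^{-1}$ norm $O(t)$, so \eqref{eq:square} gives
\[
F(\nu_t)=F(\nu)+t\int\nabla h\cdot\xi\,d\nu+o(t).
\]
In particular, $F(\nu_t)>b$ for small $t$. Insert these three estimates into $G_\ep(\nu_t)-G_\ep(\nu)\ge0$, using the triangle inequality for $W_2$. Dividing by $t$ and letting $t\downarrow0$, we obtain
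\[
0\le\int\nabla h\cdot\xi\,d\nu+a\|\xi\|_{L^2(\nu)}+\ep M.
\]
As $\delta\downarrow0$, the field $\xi$ tends uniformly to $-\nabla h$. Thus $\dissip:=\dissip(\nu\mid\mu)$ satisfies
\[
\dissip\le a\sqrt{\dissip}+\ep M\le\tfrac12a^2+\tfrac12\dissip+\ep M.
\]
Because $\nu$ is bounded, \eqref{eq:bounded} applies, and $2\kappa F(\nu)\le\dissip\le2\kappa b+2\ep M$. This is \eqref{eq:claim}.

\step{Step 2: removing the penalty.}
Let $\eta^b$ be a limit point of $\eta_\ep$ as $\ep\downarrow0$. By \eqref{eq:claim} and lower semicontinuity, $F(\eta^b)\le b$. Comparison with the bounded density $\rho\ast\varphi_\delta$ gives
\[
b+a\,W_2(\rho,\eta_\ep)\le G_\ep(\eta_\ep)\le G_\ep(\rho\ast\varphi_\delta).
\]
When first $\ep\downarrow0$ and then $\delta\downarrow0$, the right-hand side tends to $F(\rho)$. This proves \eqref{eq:sublevel}, and with it the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:integral}}

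Only $|\partial F|^2(\rho)\le\dissip(\rho\mid\mu)$ remains to be shown, and here we condense the argument of \cite{CdCR26}. Let $h=\g\ast(\rho-\mu)\in C^1$. Since $\nabla h$ is uniformly continuous and $h$ is bounded, for each $\delta>0$ there is $C_\delta$ such that
\[
h(x)-h(y)\le\bigl(|\nabla h(x)|+\delta\bigr)\dist(x,y)+C_\delta\dist(x,y)^2
\qquad(x,y\in\T^\d).
\]
Let $\eta$ have finite energy, and integrate this against an optimal coupling of $\rho$ and $\eta$. By \eqref{eq:square} and Cauchy--Schwarz,
\[
F(\rho)-F(\eta)\le\int h\,d(\rho-\eta)
\le\bigl(\dissip(\rho\mid\mu)^{1/2}+\delta\bigr)W_2(\rho,\eta)+C_\delta W_2^2(\rho,\eta).
\]
Divide by $W_2(\rho,\eta)$, let $\eta\to\rho$, and then let $\delta\downarrow0$.\qed

\begin{remark}[Convergence of the flow]
Suppose $\kappa>0$, and let $(\rho_t)_{t>0}$ be bounded probability densities with $F(\rho_t)+\int_s^t\dissip(\rho_\tau\mid\mu)\,d\tau\le F(\rho_s)$ for all $t\ge s>0$. Then \eqref{eq:bounded} and Gr\"onwall's lemma give $F(\rho_t)\le e^{-2\kappa(t-s)}F(\rho_s)$. The solutions constructed in \cite{CdCR26} have these properties, so Corollary~1.6 of that paper holds with the present $\kappa$.
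\end{remark}

\section{Sharpness for the uniform target}\label{sec:sharp}

Nearly extremal sources are obtained by emptying a ball and placing its mass in a thin shell around it.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $0<\delta<\frac14$, choose a smooth nonincreasing function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac14+\delta,\infty)$. On $(-\frac12,\frac12)^\d$, let $h$ be radial with $\nabla h(x)=\chi(r)x/\d$, where $r=|x|$. It is constant near the boundary of the cube, so it defines a smooth function on $\T^\d$. Since
\[
\Delta h=\chi+r\chi'/\d\le1,
\]
$\rho:=1-\Delta h$ is a smooth probability density. With $\sigma_\d:=|\mathbb S^{\d-1}|$, an integration by parts in $r$ gives
\[
\int\Delta h\,|\nabla h|^2
=\frac{\sigma_\d}{\d^2}\int_0^\infty\Bigl(\chi^3+\frac{r(\chi^3)'}{3\d}\Bigr)r^{\d+1}\,dr
=\beta\,\frac{\sigma_\d}{\d^2}\int_0^\infty\chi^3r^{\d+1}\,dr.
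\]
By Corollary~\ref{cor:integral}, as $\delta\downarrow0$,
\[
\frac{|\partial F_1|^2(\rho)}{2F_1(\rho)}
\le\frac{\dissip(\rho\mid1)}{2F_1(\rho)}
=1-\beta\,\frac{\int_0^\infty\chi^3r^{\d+1}\,dr}{\int_0^\infty\chi^2r^{\d+1}\,dr}
\longrightarrow1-\beta=\frac{\d+2}{3\d}.\qedhere
\]
\end{proof}

\section{Open problems}\label{sec:open}

The same example shows that $\beta$ cannot be lowered in \eqref{eq:cubic}. For $\d\ge2$, a wider range than $M/m<\frac{3\d}{2(\d-1)}$ therefore cannot come from improving that inequality alone. We do not know whether every target with $0<m\le M<\infty$ satisfies a global PL inequality, nor what the best constant is for a nonuniform target.

\end{document}
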